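# How Many Fake Reports Does a Shuffler Need? Optimal Histogram Estimation under User Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffler model of differential privacy, a server that colludes with the other users can subtract their reports and isolate the victim's. Wang et al. counter this attack by letting the shufflers inject fake reports. Every fake report must be generated, encrypted and shuffled, so it is natural to ask how much accuracy a given number of them can buy.

We answer this question for histogram estimation, up to logarithmic factors. With $n$ users, $m$ fake reports, and a domain size $d$ that exceeds $m$ by a logarithmic factor, the best possible error per value is $1/(\epsilon n)+1/\sqrt{\epsilon nm}$. A single-message protocol attains the optimal mean squared error, with a factor $1/\epsilon$ fewer fake reports than the known tradeoff requires. The matching lower bound holds for all one-round protocols, even if users send polynomially many messages of any length and the fake reports are arbitrarily correlated. Consequently, $\tilde\Theta(\min\{d,\epsilon n\})$ fake reports are necessary and sufficient to nearly match a trusted curator.

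## I. Introduction

Under differential privacy (DP) [2], a trusted curator can publish the frequency of each value among $n$ users with error $O(1/(\epsilon n))$. Local differential privacy (LDP) [3] needs no curator, but has error of order $1/(\epsilon\sqrt n)$. The shuffler model [4]–[6] recovers much of this loss by hiding each report among the others.

Wang et al. [1] observed that this protection disappears when the server knows the other users' reports. Their protocol PEOS therefore mixes in $m$ fake reports, which remain as cover when all other users collude. Combined with their local hashing method SOLH, it works even when $m$ is far smaller than the domain size $d$. The price is a variance of order $\log(1/\delta)/(\epsilon^2nm)$.

Is this price necessary? The answer is not obvious, because fake reports can do more than imitate real ones. They can be long, they can be correlated, and they can carry secret shares of noise. Indeed, if users may send exponentially many messages, then one fake report gives the accuracy of a curator (Theorem 4).

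We study the question from both sides. Define
$$\alpha(m)^2=\frac1{(\epsilon n)^2}+\frac1{\epsilon nm},\qquad \Phi(m)=\min\Big\{\alpha(m)^2,\ \frac{\alpha(m)}d\Big\}.$$
Our contributions are as follows.

- We give a single-message protocol with uniform fake reports and mean squared error $\tilde O(\Phi(m))$. It can replace SOLH inside PEOS.
- Our main result is a lower bound of $\Omega(\Phi(M))$ for every one-round protocol. Here $M=O(m\log(nN))$, $N$ is the total number of messages, and $d$ is at least a constant times $M$. The proof repeatedly resamples which messages count as fake. This turns the protocol into a Markov chain whose state holds little information.
- We deduce that the number of fake reports needed for the accuracy of a curator is $\tilde\Theta(\min\{d,\epsilon n\})$.

The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$, $d$, $N$ and $1/\delta$.

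## II. Background

Each user holds a value in $[d]=\{1,\dots,d\}$, and $e_v$ is the $v$-th unit vector. Throughout, $0<\epsilon\le1$. The sum of two multisets is their union with multiplicities.

### A. Differential Privacy

**Definition 1.** A randomized map $A$ on $[d]$ is $(\epsilon,\delta)$-private if $\Pr[A(v)\in E]\le e^\epsilon\Pr[A(v')\in E]+\delta$ for all $v,v'$ and all events $E$.

A sufficient condition is that the likelihood ratio of $A(v)$ to $A(v')$ exceeds $e^\epsilon$ with probability at most $\delta$ under $A(v)$. When $A$ is a user's own randomizer and $\delta=0$, the definition is $\epsilon$-LDP.

### B. Local Hashing

In local hashing [12], a user draws a hash function $H:[d]\to\mathbb Z_{d'}$ and reports it together with a perturbed copy of $H(v)$. We use a finite family with $\Pr[H(v)=H(v')]=1/d'$ for $v\ne v'$. One example is the inner product modulo $d'$ of the binary expansion of $v$ with a uniform vector.

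### C. Probabilistic Tools

Entropy $\mathsf H$ and mutual information $I$ are measured in nats. We use three standard facts; see [25] for the last.

- **(F1)** If $Q\ge0$ has total mass at most 1, then $\mathsf H(O)\le\mathbb E\ln\frac1{Q(O)}$ and $I(X;O)\le\mathbb E\ln\frac{\Pr[O\mid X]}{Q(O)}$.
- **(F2)** If $X_1,\dots,X_s$ are independent, then $\sum_iI(X_i;W)\le I(X_1,\dots,X_s;W)$.
- **(F3)** If each of $b_1,\dots,b_d$ is a sum of independent centered terms in $[-1,1]$ with total variance at most $\sigma^2$, then $\mathbb E\max_v|b_v|=O(\sigma\sqrt{\ln2d}+\ln2d)$.

## III. Problem Definition and Existing Techniques

### A. Problem Definition

User $i$ holds $v_i$ and sends a random finite multiset $R_i(v_i)$ of messages from a countable set. The shufflers add a random multiset $F$ of fake reports, drawn independently of the data. All parties use independent coins. The server sees
$$V=F+R_1(v_1)+\dots+R_n(v_n)$$
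and outputs an estimate $\tilde f$ of $f=\frac1n\sum_ie_{v_i}$.

We assume that $\mathbb E|F|\le m$ and that $\mathbb E|V|\le N$ on every dataset, where $1\le m\le N$. (Our $m$ is called $n_r$ in [1].) As in [1], the error is $\mathrm{MSE}=\frac1d\mathbb E\|\tilde f-f\|_2^2$, which we take on the worst dataset. We also consider the worst per-value error $\max_v\mathbb E(\tilde f_v-f_v)^2$.

Following [1], $\mathsf{Adv}_u$ denotes the server colluding with all users but one. After subtracting their messages, it is left with the victim's messages and the fake reports.

**Definition 2.** A protocol is $(\epsilon,\delta)$-DP against $\mathsf{Adv}_u$ if $v\mapsto F+R_i(v)$ is $(\epsilon,\delta)$-private for every $i$.

By post-processing, such a protocol is also $(\epsilon,\delta)$-DP against the server alone. Public coins are allowed if privacy and the bounds $m,N$ hold for each of their outcomes.

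### B. Existing Tradeoffs

With SOLH, the analysis in [1] requires $d'\le\epsilon^2m/(14\ln(2/\delta))$ and gives variance at least $(n+m)/(n^2d')$. Luo, Wang and Yi [7] obtain the same tradeoff with fake reports generated by the users. The local-noise-free (LNF) protocols of Murakami, Sei and Eriguchi [9] add fake reports for every value of the domain. Their optional sampling step can be moved to the users, so they too fit our definition.

| Method | Condition | MSE |
|---|---|---|
| PEOS without hashing [1]; [8] | $m\gtrsim d/\epsilon^2$ | $1/(\epsilon n)^2$ |
| PEOS with SOLH [1]; [7] | $m\gtrsim1/\epsilon^2$ | $1/(\epsilon n)^2+1/(\epsilon^2nm)$ |
| LNF without sampling [9] | $m\gtrsim d/\epsilon$ | $1/(\epsilon n)^2$ |
| LNF with sampling [9] | $m\gtrsim d$ | $1/(\epsilon n)^2+1/(\epsilon nd)$ |
| Theorem 3 | $m\le d$ | $1/(\epsilon n)^2+1/(\epsilon nm)$ |
| Theorem 4 | $m\ge d$ | $1/(\epsilon n)^2$ |

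*Table I. Upper bounds, omitting logarithmic factors and the gain from projecting onto the simplex. The PEOS rows allow a large local budget.*

**Recent results.** For large domains, [10], [11] use hash functions common to all users, which introduces collision error. The main protocol of [10] avoids this error through further interaction between shuffler and server, and lies outside our model. We know of no earlier lower bound in terms of $m$.

## IV. Improving the Utility of Fake Reports

### A. Local Hashing with Blanks

In PEOS, about $m/d'$ fake reports support each value. The privacy loss is governed by the ratio of two such counts, which forces $d'\lesssim\epsilon^2m$.

Suppose instead that most real reports are blank, while half of the fake reports are not. A non-blank report is then very likely fake, and the counts need not concentrate. Sampling at rate about $\epsilon$ multiplies the hashing variance by $1/\epsilon$, but lets $d'$ grow by $1/\epsilon^2$. The protocol thus combines the sampling of [9] with the hashing of [1].

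Let $m\ge8\ln(2/\delta)$ and $d'\ge m$ be integers. Let $t$ be the least positive integer with $(2d'/m)^t\,t!\ge2/\delta$, and put
$$q=\frac{\epsilon m}{6td'}\le\frac16 .$$
We always have $t=O(\log(2/\delta))$. For example, $t=10$ when $d'=m$ and $\delta=10^{-9}$.

> **Algorithm 1 (BlankLH).**
>
> **User with value $v$:** Draw $H$ and a uniform $u\in\mathbb Z_{d'}$. Send $(1,H,H(v))$ with probability $q$, send $(1,H,u)$ with probability $q$, and otherwise send the *blank* $(0,H,u)$.
>
> **Shufflers:** Add $m$ independent uniform triples $(b,H,y)$, and shuffle.
>
> **Server:** With $\kappa=qn(1-1/d')$, output $\tilde f_v=\frac1\kappa\sum_{(b,H,y)\in V}b\,\big(\mathbb 1\{H(v)=y\}-1/d'\big)$.

The fake reports are uniform on the report space, so they can be generated by secret sharing as in PEOS.

**Theorem 1.** For any finite hash family, BlankLH is $(\epsilon,\delta)$-DP against $\mathsf{Adv}_u$. Each report is also $\ln(d'+1)$-LDP.

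*Proof.* Say that $(b,H,y)$ *supports* $v$ if $b=1$ and $H(v)=y$. Relative to the uniform distribution, the report of a user holding $v$ has density
$$\phi_v(b,H,y)=2(1-2q)(1-b)+2qb+2qd'\,\mathbb 1\{(b,H,y)\text{ supports }v\}.$$
Thus $\phi_v/\phi_{v'}\le d'+1$, which is the local guarantee.

The adversary sees $m+1$ reports $z_j$ in random order, with density $\frac1{m+1}\sum_j\phi_v(z_j)$. Suppose $B$ of them are blank and $C_v$ support $v$. The likelihood ratio of $v$ to any $v'$ is then at most
$$1+\frac{qd'C_v}{(1-2q)B}.$$
By Hoeffding's inequality, $B\ge m/4$ except with probability $e^{-m/8}\le\delta/2$. The probability that at least $t$ fake reports support $v$ is at most $(m/2d')^t/t!\le\delta/2$. Otherwise $C_v\le t$. Outside these two events the ratio is at most $1+\frac{\epsilon m/6}{(2/3)(m/4)}=1+\epsilon$. ∎

### B. Utility Analysis

**Proposition 2.** The estimate $\tilde f_v$ is unbiased, and
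$$\mathrm{Var}[\tilde f_v]\le\frac{d'}{d'-1}\left(\frac{12t+6td'f_v}{\epsilon nm}+\frac{18t^2d'}{m(\epsilon n)^2}\right).$$

*Proof.* Consider the independent terms of the server's sum, and write $c=1-1/d'$. A user holding $v$ contributes mean $qc$ and second moment $qc$. Any other user contributes mean 0 and variance $2qc/d'$. A fake report contributes mean 0 and variance $c/(2d')$. Add these, divide by $\kappa^2$, and substitute $q$. ∎

For very large domains it helps to project the estimate, as in [24].

**Theorem 3.** Let $8\ln(2/\delta)\le m\le d$ and $d'=m$. The Euclidean projection $\hat f$ of $\tilde f$ onto the probability simplex has
$$\mathrm{MSE}=O\big(\min\{t^2\alpha(m)^2,\ t\,\alpha(m)\ln(2d)/d\}\big)=\tilde O(\Phi(m)).$$

*Proof.* Projection does not increase the distance to $f$. The first bound therefore follows by averaging Proposition 2 over $v$.

For the second bound, write $\tilde f-f=a+b$, where $a_v$ is the centered contribution to $\tilde f_v$ of the users holding $v$. The moments above give $\mathbb E\|a\|_2^2\le1/\kappa=O(t\alpha(m))$. Fact (F3), applied to $\kappa b$ with $\sigma^2=2qn/m+1/2$, gives $\mathbb E\|b\|_\infty=O(t\alpha(m)\ln2d)$. Since $\hat f$ is a projection and $\|\hat f-f\|_1\le2$,
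$$\|\hat f-f\|_2^2\le\langle a+b,\hat f-f\rangle\le\|a\|_2\|\hat f-f\|_2+2\|b\|_\infty .$$
Hence $\|\hat f-f\|_2^2\le\|a\|_2^2+4\|b\|_\infty$. ∎

### C. Correlated Fake Reports

For small domains one can do better with the split-and-mix method of Ishai et al. [13], which was applied to DP in [14]. We need a variant in which the parties send different numbers of shares.

**Theorem 4.** Let $K>m$ satisfy $\binom{K+m}m\ge4(3n)^d/\delta^2$. There is a protocol with $m$ fake reports and $K$ messages per user that is $(\epsilon,\delta)$-DP against $\mathsf{Adv}_u$ and has per-value error at most $8/(\epsilon n)^2$.

The condition holds for $K=4nm$ when $m\ge\max\{d,8\ln(2/\delta)\}$, since $\binom{K+m}m\ge(4n)^m$. It also holds for $m=1$ and exponentially large $K$.

*Proof.* Work in the group $\mathbb G=\mathbb Z_{3n}^d$. Each user sends $K$ uniform additive shares of $e_{v_i}$. The fake reports are $m$ uniform additive shares of a vector $\eta$, whose coordinates are independent integers with $\Pr[\eta_v=j]\propto e^{-\epsilon|j|/2}$.

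The server adds all messages, lifts each coordinate to $(-n,2n]$, clips it to $[0,n]$, and divides by $n$. The error in coordinate $v$ is at most $|\eta_v|/n$, and $\mathbb E\eta_v^2\le8/\epsilon^2$.

For privacy, fix $v$ and $\eta$. Let $P$ be uniform on the sequences of $K+m$ elements with sum $e_v+\eta$. The density of the adversary's view relative to $P$ is the average of $|\mathbb G|\,\mathbb 1\{\sum_{j\in A}z_j=\eta\}$ over all sets $A$ of $m$ positions. Under $P$ these events have probability $1/|\mathbb G|$. They are pairwise independent, because neither of two distinct sets contains the other and their union misses a position.

The density therefore has variance at most $|\mathbb G|/\binom{K+m}m\le\delta^2/4$, so the view is within total variation distance $\delta/4$ of $P$. Now $P$ depends only on $e_v+\eta$, which is $(\epsilon,0)$-private. The view is thus $(\epsilon,(1+e^\epsilon)\delta/4)$-private. ∎

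BlankLH has larger variance on the few very frequent values. Combining the two protocols removes this defect.

**Corollary 5.** For every $d$ and every even $m\ge8\ln(2/\delta)$, there is a public-coin protocol with $2m$ fake reports and $4nm+1$ messages per user that is $(2\epsilon,2\delta)$-DP against $\mathsf{Adv}_u$ and has per-value error $O(t^2\alpha(m)^2)$.

*Proof.* Draw a public hash $h:[d]\to[m/2]$ with collision probability $2/m$. Use Theorem 4 to estimate the mass of each bucket of $h$. In parallel, run BlankLH with $d'=m$ and $H(v)=(h(v),H'(v))$, where each report has its own binary hash $H'$ with collision probability $1/2$. Privacy follows by composition.

Let $\gamma_v$ be the mass of the values other than $v$ in the bucket of $v$, so that $\mathbb E\gamma_v\le2/m$. Let $D_v$ count the non-blank reports with $y=(h(v),1-H'(v))$. Given $h$, this is a sum of independent Bernoulli variables with mean $qn\gamma_v/2+qn/m+1/2$. Hence $2(D_v-qn/m-1/2)/(qn)$ estimates $\gamma_v$ with mean squared error at most $8/(qnm)+2/(qn)^2$. Subtract it from the estimated mass of the bucket. ∎

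## V. The Limits of Fake Reports

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Let $\epsilon n\ge6$, $\delta\le1/n$, $M=m\ln(16n^2N)$ and $d\ge5001M$. Every protocol that is $(\epsilon,\delta)$-DP against $\mathsf{Adv}_u$ has MSE at least $c\,\Phi(M)$ and per-value error at least $c\,\alpha(M)^2$.

We bound the average error over a distribution of datasets that depends only on the parameters. We may therefore fix the public coins and the server's coins. Constants are not optimized.

### A. First Attempt: One User at a Time

Suppose a user sends $K$ messages. Given the adversary's view, there are at most $\binom{K+m}m$ candidates for these messages, so they reveal only about $m\log K$ bits more than the view does. This says nothing once $m\ge\log d$. In Theorem 4, for instance, the messages determine the value. We need an argument that uses the fact that the same fake reports protect all users.

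### B. Resampling the Fake Reports

Let $X_1,\dots,X_n$ be independent samples from a distribution $p$ on $[k]\subseteq[d]$, and let $Y_i=R_i(X_i)$. The following process is used only in the analysis. Start with $F_0=F$, and for $i=1,\dots,n$:

1. Form $Z_i=F_{i-1}+Y_i$.
2. With fresh coins, draw $(F_i,X_i',Y_i')$ from the conditional law of $(F,X_i,Y_i)$ given $F+Y_i=z$, evaluated at $z=Z_i$.

Each step is a Gibbs sampling step, so it preserves the joint law. By induction, for every $s$ the variables
$$F_s,\quad(X_i',Y_i')_{i\le s},\quad(X_i,Y_i)_{i>s}$$
are distributed as $F,(X_i,Y_i)_{i\le n}$. Each step also preserves the sum of the messages. In particular,
$$V=F_n+Y_1'+\dots+Y_n',\qquad (V,X')\text{ has the same law as }(V,X).\tag{1}$$

Thus $X'$ explains the server's view as well as $X$ does. Privacy makes each $X_i'$ hard to predict from $Z_i$, and different steps communicate only through the multisets $F_s$. The next lemma shows that these carry little information, however long the messages are.

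**Lemma 7.** Let $F,(X_1,Y_1),\dots,(X_s,Y_s)$ be independent, with $s\le n$ and $\mathbb E|F+\sum_iY_i|\le N$. Suppose each possible value of each $X_i$ has probability at least $1/(2n)$. If $S\subseteq F+\sum_iY_i$ is any random multiset with $\mathbb E|S|\le m$, then
$$I(X_1,\dots,X_s;S)\le m\ln(16n^2N).$$

*Proof.* By a fixed rule, choose $U\subseteq[s]$ with $|U|\le|S|$ and $S\subseteq F+\sum_{i\in U}Y_i$. For a fixed set $u$, let $O_u=(F,(X_i,Y_i)_{i\in u})$. Put $O=(U,O_U)$. By independence,
$$\Pr[O=(u,o)\mid X=x]\le\Pr[O_u=o\mid X=x]\le(2n)^{|u|}\Pr[O_u=o].$$
The weights $Q(u,o)=e^{-1}n^{-|u|}\Pr[O_u=o]$ have total mass $e^{-1}(1+1/n)^s\le1$. By (F1), $I(X;O)\le1+m\ln(2n^2)$.

Given $O$, the multiset $S$ lies in a known multiset of some size $T$, with $\mathbb ET\le N$. Give each sub-multiset of size $j$ the weight $N^{-j}e^{-T/N}$. These weights sum to at most 1, so $\mathsf H(S\mid O)\le m\ln N+1$. Finally, $I(X;S)\le I(X;O)+\mathsf H(S\mid O)$ and $2\le m\ln8$. ∎

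We now show that no function of the view correlates strongly with the sampling fluctuation of the histogram.

**Lemma 8.** Suppose the protocol is $(1,\delta)$-DP against $\mathsf{Adv}_u$, with $n\delta\le3$. Let $2\le k\le\min\{n,d\}$ and $M\ge m\ln(16n^2N)$. For every $p$ with all $p_v\ge1/(2k)$, and every function $w$ of $V$ with values in $[-2,2]^k$,
$$\mathbb E\Big\langle w,\sum_i(e_{X_i}-p)\Big\rangle\le\sqrt{20nM\;\mathbb E\sum_vp_vw_v^2}+6.\tag{2}$$

*Proof.* Write $\langle a,b\rangle_*=\sum_va_vb_v/p_v$, with norm $\|\cdot\|_*$. Let $\pi_i$ be the conditional distribution of $X_i$ given $Z_i$. It is also the distribution from which $X_i'$ is drawn. Decompose it coordinatewise as
$$\pi_i-p=g_i+r_i,\qquad g_i=\min\{\pi_i,3p\}-p,\qquad r_i=(\pi_i-3p)_+ .$$
Then $|g_{i,v}|\le2p_v$, so $\|g_i\|_*^2\le4$. Privacy gives $\Pr[Z_i\in E\mid X_i=v]\le3\Pr[Z_i\in E]+\delta$. Taking $E=\{\pi_{i,v}>3p_v\}$ yields $\mathbb Er_{i,v}\le p_v\delta$, and hence $\mathbb E\|r_i\|_1\le\delta$.

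By (1), we may replace $X_i$ by $X_i'$ on the left of (2). Given $V$ and $Z_i$, the law of $X_i'$ is $\pi_i$. The left side therefore equals
$$\mathbb E\Big\langle w,\sum_ig_i\Big\rangle+\mathbb E\Big\langle w,\sum_ir_i\Big\rangle .$$
The second term is at most $2n\delta\le6$. By the Cauchy–Schwarz inequality, it remains to prove
$$\mathbb E\Big\|\sum_ig_i\Big\|_*^2\le20nM.\tag{3}$$

*Conditioning on one state.* Fix $i\le s<j$. The state $F_s$ depends on $X_i$ only through $Z_i$, so $\mathbb E[\pi_i\mid F_s]$ is the law of $X_i$ given $F_s$. Likewise, $\mathbb E[\pi_j\mid F_s]$ is the law of $X_j'$ given $F_s$.

Write either law as $\rho=p+\bar g+\bar r$, where bars denote conditional expectations given $F_s$. For $a\ge0$, $b>0$ and $|\lambda|\le1$,
$$a\ln(a/b)-a+b\ \ge\ \lambda a-b(e^\lambda-1)\ \ge\ \lambda(a-b)-b\lambda^2 .$$
Apply this with $a=\rho_v$, $b=p_v$ and $\lambda=\bar g_v/(2p_v)$, and sum over $v$. This gives $\mathrm{KL}(\rho\|p)\ge\frac14\|\bar g\|_*^2-\|\bar r\|_1$. Taking expectations,
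$$\mathbb E\|\bar g_i\|_*^2\le4I(X_i;F_s)+4\delta,\qquad\mathbb E\|\bar g_j\|_*^2\le4I(X_j';F_s)+4\delta .$$
The variables $Z_i$ and $Z_j$ are independent given $F_s$. Therefore
$$2\,\mathbb E\langle g_i,g_j\rangle_*=2\,\mathbb E\langle\bar g_i,\bar g_j\rangle_*\le4I(X_i;F_s)+4I(X_j';F_s)+8\delta.\tag{4}$$

*Summing over pairs.* Conservation of messages gives two inclusions:
$$F_s\subseteq F_0+\sum_{i\le s}Y_i,\qquad F_s\subseteq F_n+\sum_{j>s}Y_j' .$$
The variables on each right-hand side have their original product law. Lemma 7 and (F2) thus give
$$\sum_{i\le s}I(X_i;F_s)\le M,\qquad\sum_{j>s}I(X_j';F_s)\le M.$$
For each pair $i<j$, use (4) at the midpoint $s=\lfloor(i+j)/2\rfloor$. For a given $s$, each index occurs in at most two such pairs. Hence
$$\mathbb E\Big\|\sum_ig_i\Big\|_*^2\le4n+16nM+4n^2\delta\le16n+16nM.$$
Since $M\ge\ln64>4$, this proves (3). ∎

### C. From Correlation to Error

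The next step is a van Trees argument [22]. Its proof is in the appendix.

**Lemma 9.** Let $M>0$, and let $k\ge24$ be even with $5000M\le k\le\sqrt{nM}$. Suppose (2) holds for all $p$ and $w$ as in Lemma 8. There is a distribution on datasets in $[k]^n$, depending only on $n$ and $k$, under which every estimator satisfies
$$\frac1k\sum_{v\le k}\mathbb E(\tilde f_v-f_v)^2\ge\frac1{5000nM}.$$

To obtain the dependence on $\epsilon$, we use the standard device of giving groups of users the same value (see, e.g., [26]). It applies because Lemma 8 allows many messages per user.

*Proof of Theorem 6.* Write $\alpha=\alpha(M)$. It suffices to find $\Omega(\min\{d,1/\alpha\})$ values on which the average squared error is $\Omega(\alpha^2)$.

Let $L=\lfloor1/\epsilon\rfloor$ and $n'=\lfloor n/L\rfloor$. Then $\epsilon n/2\le n'\le2\epsilon n$ and $Ln'\ge n/2$. Form $n'$ groups of $L$ users, and give the members of each group a common value. The leftover users hold the value 1 and can be simulated by the server.

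Regard each group as one user who sends all of its members' messages. Changing the members one at a time shows that this $n'$-user protocol is $(1,\delta')$-DP against $\mathsf{Adv}_u$, with $\delta'=eL\delta$. Here $n'\delta'\le3$ and $\delta'\le1/2$. The original histogram equals $Ln'/n$ times the histogram of the groups, plus a known vector.

*Case 1: $\epsilon n\ge2\cdot5001^2M$.* Here $\alpha^2=\Theta(1/(\epsilon nM))$. Let $k$ be the largest even integer not exceeding $\min\{d,\sqrt{\epsilon nM/2}\}$. Then $5000M\le k\le\sqrt{n'M}$, which also gives $k\le n'$. Lemmas 8 and 9 apply to the grouped protocol. The original protocol therefore has average squared error on $[k]$ at least
$$\frac14\cdot\frac1{5000n'M}\ge\frac1{40000\,\epsilon nM}.$$

*Case 2: $\epsilon n<2\cdot5001^2M$.* Here $\alpha=\Theta(1/(\epsilon n))$, and the usual bound for a curator suffices. Let $k=\min\{\lfloor d/2\rfloor,n'\}$. Group $j\le k$ holds $2j-1$ or $2j$ according to an independent fair bit, and everyone else holds 1.

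Given the other bits, the view is $(1,1/2)$-private in bit $j$. Any guess of that bit therefore errs with probability at least $\frac{1/2}{1+e}\ge\frac18$. It follows that $\mathbb E(\tilde f_{2j}-f_{2j})^2\ge\frac18(L/2n)^2\ge1/(128\epsilon^2n^2)$ for each $j\le k$. ∎

### D. Single-Message Protocols

For protocols of the form used in PEOS, the logarithm in $M$ can be removed.

**Proposition 10.** Suppose each user sends one message and $|F|\le m$ always. Let $\delta\le1/n$, $m\le\epsilon n$ and $5000\epsilon m+25\le d\le\sqrt{\epsilon nm}$. If the protocol is $(\epsilon,\delta)$-DP against $\mathsf{Adv}_u$, then $\mathrm{MSE}\ge1/(10^4\epsilon nm)$.

*Proof.* Let $k=2\lfloor d/2\rfloor$, so that $k\le\epsilon n$ and $k\delta\le\epsilon$. Fix $p$ and $i$. Let $\rho_i(y)$ be the law of $X_i$ given $Y_i=y$, taken to be $p$ if $y$ has probability zero. Put $T_v=\sum_{y\in F+Y_i}\rho_{i,v}(y)$. These variables are nonnegative and sum to at most $m+1$. Since $F$ is independent of $X_i$, Bayes' rule and privacy give
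$$\mathbb E\|\rho_i(Y_i)-p\|_*^2=\sum_v\big(\mathbb E[T_v\mid X_i=v]-\mathbb ET_v\big)\le(e^\epsilon-1+k\delta)(m+1)\le6\epsilon m .$$
Conditioning on $F,Y_1,\dots,Y_n$ replaces $e_{X_i}$ by $\rho_i(Y_i)$ on the left of (2). The vectors $\rho_i(Y_i)-p$ are independent and centered, so Cauchy–Schwarz gives (2) with $M=\epsilon m$. Now apply Lemma 9. ∎

If in addition $d\ge m\,\delta^{-\gamma}$ for a constant $\gamma>0$, then BlankLH with $d'=d$ has $t=O(1)$. Proposition 2 then shows that the optimal single-message MSE is $\Theta(1/(\epsilon nm))$.

### E. Discussion and Guideline

**Choosing the number of fake reports.** A trusted curator has optimal MSE $\tilde\Theta(\Phi(\infty))$. Suppose a protocol has MSE at most $A\,\Phi(\infty)$, with $\epsilon n\ge6$ and $\delta\le1/n$. Since $\Phi(M)/\Phi(\infty)\ge\sqrt{\epsilon n/M}$, Theorem 6 gives
$$m=\Omega\left(\frac{\min\{d,\ \epsilon n/A^2\}}{\log(nN)}\right).$$
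Conversely, Theorems 3 and 4 reach MSE $\tilde O(\Phi(\infty))$ with $O(\min\{d,\epsilon n\}+\log(1/\delta))$ fake reports and polynomially many messages. This proves the $\tilde\Theta(\min\{d,\epsilon n\})$ characterization. The case $m=1$ of Theorem 4 shows that a dependence on $N$ is unavoidable.

**A jump near $m=d$.** When $d\ll\epsilon n$, the optimal MSE decreases like $1/(\epsilon nm)$ until $m$ is within a logarithmic factor of $d$. By $m=d$ it has dropped to $O(1/(\epsilon n)^2)$. Our results do not describe the error inside this window.

**Other threats.** BlankLH is optimized against $\mathsf{Adv}_u$. If the shufflers collude with the server, only the local guarantee $\ln(d'+1)$ remains. A malicious user can also shift an estimate by about $1/(qn)$, which is more than without sampling.

## VI. Related Work

**Lower bounds for shuffling.** Ghazi et al. [15] determine the error of single-message frequency estimation when no fake reports are added. For multi-message protocols, [18]–[20] give lower bounds in terms of the number of messages per user, for tasks such as selection and vector mean estimation. Counting the subsets of messages that could belong to one party, as in Lemma 7, appears in [18], [20].

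**Pan-privacy.** Balcer et al. [16] and Cheu and Ullman [17] turn robust shuffle protocols into sequential algorithms with a private state. Pan-private algorithms estimate histograms accurately, so that reduction cannot give Theorem 6. Our process is also sequential, but its state consists of only about $m$ messages.

**Origins of the tools.** The invariance in Section V-B is analogous to Burke's theorem [21], by which the departures from a stationary M/M/1 queue have the law of the arrivals. Combining information constraints with the van Trees inequality is familiar from distributed estimation [23]. To our knowledge, the resampling process and the bound (3) are new.

## VII. Conclusions

We determined, up to logarithmic factors, the accuracy that $m$ fake reports provide when all other users collude. For constant $\epsilon$ and large domains, the tradeoff of PEOS is nearly optimal among all one-round protocols with information-theoretic privacy and polynomially many messages. For small $\epsilon$, blank reports save a factor of $1/\epsilon$, and no such protocol saves substantially more. The optimal tradeoff under a separately prescribed local budget remains open.

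## Appendix

*Proof of Lemma 9.* Draw $\theta_1,\dots,\theta_{k/2}$ independently from the density $\mu(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. This density vanishes at the endpoints and satisfies $\int(\mu')^2/\mu=4\pi^2$. Given $\theta$, draw the $X_i$ independently from
$$p_\theta(2j-1)=\frac{1+\theta_j}k,\qquad p_\theta(2j)=\frac{1-\theta_j}k .$$
Let $\hat\theta_j$ be $\frac k2(\tilde f_{2j-1}-\tilde f_{2j})$, clipped to $[-\frac12,\frac12]$. Put $\Delta=\hat\theta-\theta$ and $\mathcal E=\mathbb E\|\Delta\|_2^2$.

The view depends on $\theta$ only through $X$. Integration by parts in $\theta_j$ therefore gives
$$\mathbb E\Big[\Delta_j\Big(\frac{\mu'(\theta_j)}{\mu(\theta_j)}+\sum_i\partial_j\ln p_\theta(X_i)\Big)\Big]=1.\tag{5}$$

Define $w_{2j-1}=\Delta_j/(1+\theta_j)$ and $w_{2j}=-\Delta_j/(1-\theta_j)$. Given $\theta$, the vector $w$ is a function of $V$ with values in $[-2,2]^k$. It satisfies
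$$\sum_j\Delta_j\,\partial_j\ln p_\theta(X_i)=w_{X_i},\qquad\langle w,p_\theta\rangle=0,\qquad\sum_vp_\theta(v)w_v^2\le\frac8{3k}\|\Delta\|_2^2 .$$
Sum (5) over $j$. Bound the terms involving $\mu$ by Cauchy–Schwarz, and the remaining terms by (2) and Jensen's inequality. This gives
$$\frac k2\le\sqrt{2\pi^2k\,\mathcal E}+\sqrt{\frac{160\,nM\,\mathcal E}{3k}}+6\le12\sqrt{\frac{nM\,\mathcal E}k}+\frac k4,$$
where we used $k\le nM/k$ and $k\ge24$. Hence $\mathcal E\ge k^3/(2304\,nM)$.

Restrict all frequency vectors to $[k]$. We have $\|\Delta\|_2^2\le\frac{k^2}2\|\tilde f-p_\theta\|_2^2$ and $\mathbb E\|f-p_\theta\|_2^2\le1/n$. Therefore
$$\mathbb E\|\tilde f-f\|_2^2\ge\frac12\mathbb E\|\tilde f-p_\theta\|_2^2-\frac1n\ge\frac k{2304\,nM}-\frac1n\ge\frac k{5000\,nM},$$
where the last step uses $k\ge5000M$. ∎
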